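# The transient Erlang formula and the rate of convergence to the limit regime in loss systems with general service times.

Claude

*Autonomous unpublished manuscript*

### Abstract.

We study the number $Q(t)$ of customers in an initially empty system without waiting, whose arrival intensity is a non-increasing function of $Q(t)$. The systems $M/G/n/n$ and $M/G/\infty$ are special cases. The service time distribution $B$ has a finite mean $b$, a bounded or non-increasing hazard rate, and a density locally bounded away from zero on some half-line. We prove that the law of $Q(t)$ is given by the stationary formula with $b$ replaced by $\int_0^t\overline B(x)dx$, up to an error of at most $C(1+\sigma)\varepsilon(t)$ in total variation. Here $\sigma$ is the standard deviation of the approximating law, and $C$ and $\varepsilon$ depend on $B$ alone. For light tails $\varepsilon$ decays exponentially. For a subexponential integrated tail $\varepsilon(t)=o\left(\int_t^\infty\overline B(x)dx\right)$, which gives the exact leading term of the convergence rate.

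## 1. Introduction.

Let customers arrive with intensity $\lambda_k$ while $k$ of them are present, where
$$\lambda_0\ge\lambda_1\ge\dots\ge0,\qquad \lambda_0>0 .$$
Each customer starts service on arrival. The service times are i.i.d. with distribution function $B$, density $f$ and mean $b<\infty$; $\overline B=1-B$. Put $n=\min\{k:\lambda_k=0\}\le\infty$. Constant $\lambda_k$ gives $M/G/\infty$, the choice $\lambda_k=\lambda\mathbf 1\{k<n\}$ gives the Erlang loss system, and $\lambda_k=\lambda(n-k)^+$ gives the Engset system.

Let $Q(t)$ be the number of customers present, $Q(0)=0$. Let $P(t)=(P_k(t))$ be its law. Define
$$b(t)=\int_0^t\overline B(x)dx,\qquad V(t)=\int_t^\infty\overline B(x)dx,\qquad \pi_k(x)=\frac{\Lambda_kx^k}{k!\,Z(x)},$$
where $\Lambda_k=\lambda_0\cdots\lambda_{k-1}$ and $Z(x)$ is the normalizing constant. The stationary probabilities are $P_k=\pi_k(b)$, whatever the form of $B$ (see [2], [3]). With $\|\cdot\|$ denoting half the $\ell^1$ norm, put
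$$\varphi(t)=\sup_k|P_k(t)-P_k|\le d(t)=\|P(t)-\pi(b)\| .$$

For $M/G/\infty$ there is the exact formula $P(t)=\pi(b(t))$. Golovastova [1] deduced from it that $\varphi(t)\le C_\rho\lambda V(t)$, where $\rho=\lambda b$. She compared this with the estimate given by regeneration at the empty state, using Stadje's formula for the busy period [4]. When arrivals can be blocked, the exact formula fails. Regeneration remains available, but the mean cycle length $1/(\lambda_0P_0)$ is exponentially large in a large Erlang system.

We show that the exact formula survives as an approximation, with control that is uniform over all these systems. Put
$$b_k(t)=\frac{(k+1)P_{k+1}(t)}{\lambda_kP_k(t)},\qquad 0\le k<n .$$
The exact formula would mean that $b_k(t)=b(t)$ for all $k$. Our results are as follows.

* If the hazard rate of $B$ is non-increasing, then $b(t)\le b_k(t)\le b$ (Theorem 2).
* Under the regularity condition R of section 2, $\|P(t)-\pi(b(t))\|\le C(1+\sigma(b(t)))\,\varepsilon(t)$ for $t\ge1$. Here $\sigma(x)$ is the standard deviation of $\pi(x)$, and $C$ and $\varepsilon$ depend only on $B$. If $f$ is bounded away from zero on every $(0,L]$, then also $|b_k(t)-b(t)|\le C\varepsilon(t)$ for all $k$ (Theorem 3).
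* Under R, the function $\varepsilon$ is exponentially small for light tails (Theorem 4), and is $o(V(t))$ for a subexponential integrated tail (Theorem 5). In the second case we obtain the exact asymptotics of $\varphi(t)$ for every system, and the limiting profile of convergence for large critically loaded Erlang systems.

The approximation $\pi(b(t))$ is the modified offered load approximation of Jagerman [5]. Massey and Whitt [6] bounded its error for exponential service times. The dependence of transient blocking on $B$ was studied in [7]. For large Erlang systems with exponential service the rate of convergence was found in [8]; see also [9, Appendix A]. For general service times Veretennikov [10] obtained polynomial upper bounds under a lower bound on the hazard rate. His intensities need not be monotone, but the constants depend on the system and no leading term is identified.

The basis of the paper is Theorem 1. It represents $b_k(t)$ as an average of the corresponding quantities for *one* server with a time-dependent Poisson input. It combines two classical devices, time reversal [3] and Palm's ordering of servers [11]. The single server is then treated by a coupling of renewal type [12].

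## 2. Results used. Service time distribution functions.

Throughout, $C,c,\delta$ denote positive constants depending only on $B$. We write $(u*v)(t)=\int_0^tu(t-y)v(y)dy$ and set $V(t)=b$ for $t<0$.

**Condition R.** *The hazard rate $h=f/\overline B$ is bounded or non-increasing, and there is $a_0\ge0$ such that $\inf_{a_0<x\le L}f(x)>0$ for every $L>a_0$.*

If $a_0=0$ is possible, we speak of condition $\mathrm R_0$. A non-increasing hazard rate implies $\mathrm R_0$, since $b<\infty$. Condition R holds for phase-type, gamma, lognormal and finite-mean Pareto distributions, and for Weibull distributions with shape at most 1.

Below, $Z_i\ge0$ are i.i.d. and $\nu$ is an independent geometric random variable. We distinguish two classes of tails.

1. $B$ has a light tail: $\int_0^\infty e^{\delta x}dB(x)<\infty$ for some $\delta>0$.

**Property 1.** *If $Z_1$ has a light tail, then so does $Z_1+\dots+Z_\nu$.*

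Indeed, $\sum_jP(\nu=j)(Ee^{\delta Z_1})^j<\infty$ for small $\delta$.

2. $B$ has a subexponential integrated tail: $P(R_1+R_2>t)\sim2P(R_1>t)$, where $R_1,R_2$ are independent and $P(R_i>t)=V(t)/b$. This class contains regularly varying tails of index $-\alpha$ for every $\alpha>1$, the lognormal distributions, and the Weibull distributions with shape less than 1.

**Property 2.** *In this class $V(t+a)\sim V(t)$ for each fixed $a$. If $P(Z_1>t)\sim cV(t)$, then $P(Z_1+\dots+Z_\nu>t)\sim cE\nu\,V(t)$.*

For details see [13, chapter 3].

**Property 3.** *In this class*
$$\overline B(t)=o(V(t)),\qquad(\overline B*V)(t)\sim bV(t),\qquad(\overline B*\overline B)(t)=o(V(t)).$$

*Proof.* The first relation follows from $\overline B(x)\le V(x-1)-V(x)$, $x\ge1$. The second holds because $(\overline B*V)(t)=b^2P(R_1\le t<R_1+R_2)$. The same inequality for $\overline B$ gives
$$(\overline B*\overline B)(t)\le(\overline B*V)(t-1)-(\overline B*V)(t)+(1+b)\overline B(t-1),$$
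which proves the third. ∎

Finally, let $\mu(x)$ be the mean of $\pi(x)$.

**Property 4.** *The sequence $\pi_k(x)$ is log-concave, $\sigma(x)^2\le\mu(x)\le\min(\lambda_0x,n)$, and for $0<x\le b$*
$$\|\pi(x)-\pi(b)\|\le\int_x^b\min\left(\frac{\sigma(y)}2,\ \mu(y)\right)\frac{dy}y .\tag{1}$$

*Proof.* We have $(k+1)\pi_{k+1}=x\lambda_k\pi_k$, so $\pi_{k+1}/\pi_k$ is non-increasing. If $Q$ has law $\pi(x)$, then $\mu=xE\lambda_Q$. Since $\lambda_k$ is non-increasing, $EQ(Q-1)=xE(Q\lambda_Q)\le\mu^2$, that is, $\sigma^2\le\mu$. Inequality (1) follows from
$$x\pi_k'(x)=(k-\mu(x))\pi_k(x)\tag{2}$$
and $E|Q-\mu|\le\min(\sigma,2\mu)$. ∎

## 3. Estimates from exact formulas. Reduction to one server.

Fix $t>0$. For $\mathbf a=(a_1,\dots,a_k)\in(0,t)^k$, start the system with $k$ customers whose residual service times are $a_1,\dots,a_k$. Let $e_t(\mathbf a)$ be the probability that it is empty at time $t$.

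**Lemma 1.** *Let the system start empty, and let $k\le n$. On the event $\{Q(t)=k\}$ the elapsed service times at time $t$, listed in random order, have density*
$$\frac{\Lambda_k}{k!}\,\overline B(a_1)\cdots\overline B(a_k)\,e_t(\mathbf a).$$

*Proof.* A trajectory on $[0,t]$ is specified by $\mathbf a$ and by the intervals $(s_j,s_j')$ of the completed services. Let $u_i$ be the number of transitions $i\to i+1$. The likelihood of the trajectory is
$$\prod_i\overline B(a_i)\ \prod_jf(s_j'-s_j)\ \prod_i\lambda_i^{u_i}\ \exp\left\{-\int_0^t\lambda_{Q(s)}ds\right\}.$$
The reflection $s\mapsto t-s$ maps such trajectories bijectively onto those that start with residual times $\mathbf a$ and end empty. It preserves Lebesgue measure, the lengths $s_j'-s_j$ and the integral in the exponent.

The reflected trajectory has $u_i-\mathbf 1\{i<k\}$ transitions $i\to i+1$. Hence the first likelihood equals the second multiplied by $\Lambda_k\prod_i\overline B(a_i)$. It remains to integrate over the completed services. The factor $1/k!$ comes from the random ordering. ∎

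Let $\kappa\ge0$ be a bounded measurable function on the line. Consider a walk that moves to the left at unit speed and, at position $y$, jumps to the left with intensity $\kappa(y)$. The jump lengths are i.i.d. with law $B$. This describes one server with a time-dependent input: the position is the time remaining, and a jump is a service.

Let $U(s)=U_\kappa(s)$ be the probability that the walk from $s\ge0$ passes through $0$. Equivalently, it is the probability that a free server is free again $s$ time units later. Conditioning on the first jump shows that $U$ is positive and Lipschitz, and
$$U(0)=1,\qquad U'=\kappa\,(f*U-U)\quad\text{a.e.}\tag{3}$$
Put
$$J_\kappa=\overline B*U_\kappa,\qquad m_\kappa=\int_0^1U_\kappa(s)ds .$$

**Theorem 1.** *For every $t>0$ and $k<n$ there is a finite measure $\mathsf M_k$ on bounded functions $\kappa\ge0$ such that*
$$P_k(t)=\int U_\kappa(t)\,\mathsf M_k(d\kappa),\qquad(k+1)P_{k+1}(t)=\lambda_k\int J_\kappa(t)\,\mathsf M_k(d\kappa).\tag{4}$$
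*In particular, $b_k(t)$ is a weighted average of the ratios $J_\kappa(t)/U_\kappa(t)$. If $t\ge1$ and $\overline B(t)>0$, then $\sum_k\lambda_k\int m_\kappa\,\mathsf M_k(d\kappa)$ equals the mean number of arrivals in $[0,1]$.*

*Proof.* We divide the system into a main group and one extra server. The main group starts with residual times $\mathbf a\in(0,t)^k$. While it holds $i$ customers it receives new ones with intensity $\lambda_{i+1}$, regardless of the extra server. Let $N(s)$ be its size at time $s$.

Given the trajectory of $N$, the extra server is offered a Poisson stream of intensity $\lambda_{N(s)}-\lambda_{N(s)+1}\ge0$. It accepts a customer only when it is free. The total admission intensity is $\lambda_N$ when this server is free and $\lambda_{N+1}$ when it is busy. So the two parts together evolve as the original system.

Put $\kappa(y)=\lambda_{N(t-y)}-\lambda_{N(t-y)+1}$ on $[0,t]$, and $\kappa=0$ elsewhere. Start the extra server first free, and then with residual time $a<t$. This gives
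$$e_t(\mathbf a)=E_{\mathbf a}[U_\kappa(t);\,N(t)=0],\qquad e_t(\mathbf a,a)=E_{\mathbf a}[U_\kappa(t-a);\,N(t)=0].$$
Define
$$\mathsf M_k(\cdot)=\frac{\Lambda_k}{k!}\int_{(0,t)^k}\prod_i\overline B(a_i)\,P_{\mathbf a}(\kappa\in\cdot\,,\ N(t)=0)\,d\mathbf a .$$
Then (4) is Lemma 1 for $k$ and for $k+1$.

By the same lemma, $\sum_k\lambda_k\int m_\kappa\,\mathsf M_k(d\kappa)$ is the mean of $\sum 1/\overline B(a_i)$, taken over the customers present at time $t$ who arrived in $[0,1]$. A customer who arrived at time $t-a$ is present at time $t$ with probability $\overline B(a)$. This proves the last assertion. ∎

For one class of distributions the general formula gives explicit inequalities at once.

**Theorem 2.** *Let $h$ be non-increasing. Then for all $t>0$ and $k<n$*
$$b(t)\le b_k(t)\le b .$$
*Consequently, with $\rho=\lambda_0b$,*
$$\varphi(t)\le d(t)\le\|\pi(b(t))-\pi(b)\|\le\min(\rho,\sqrt\rho)\,\frac{V(t)}b .$$

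*Proof.* Put $Y=U-f*U$. Then $U'=-\kappa Y$, and integration by parts gives
$$Y=\overline B-\overline B*(\kappa Y),\qquad bU-J=V-V*(\kappa Y).\tag{5}$$
We show that $Y>0$; this is an analogue of the monotonicity of the renewal density in [14]. We have $Y(0)=1$. Suppose $Y>0$ on $[0,s_0)$. Since $f(s-y)\ge h(s)\overline B(s-y)$, on this interval
$$Y'=-f-\kappa Y+f*(\kappa Y)\ge-f-\kappa Y+h(\overline B-Y)=-(\kappa+h)Y .$$
Hence $Y(s_0)>0$, and $Y$ has no first zero.

Thus $U$ is non-increasing, and so $J(t)\ge b(t)U(t)$. Next, the function $V(s)/\overline B(s)=\int_0^\infty\overline B(s+x)/\overline B(s)\,dx$ is non-decreasing. Therefore (5) gives $bU-J\ge(V/\overline B)Y>0$. Theorem 1 now yields the first assertion.

That assertion means that $P_k(t)/P_k$ is non-increasing in $k$ and $P_k(t)/\pi_k(b(t))$ is non-decreasing. Hence
$$d(t)=\sup_k\sum_{i\le k}(P_i(t)-P_i)\le\sup_k\sum_{i\le k}(\pi_i(b(t))-P_i)\le\|\pi(b(t))-\pi(b)\| .$$
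The last bound follows from (1) and $\sigma(y)^2\le\mu(y)\le\lambda_0y$. ∎

In particular, for such $B$ the blocking probability $P_n(t)$ of the Erlang system lies, at every time, between the values of Erlang's formula at the loads $\lambda b(t)$ and $\lambda b$.

## 4. Estimates from the regeneration of one server.

Assume condition R from now on. For $t\ge1$ put
$$\varepsilon(t)=\sup_\kappa\frac{|J_\kappa(t)-b(t)U_\kappa(t)|}{m_\kappa}.$$
This function depends only on $B$. All estimates below are uniform in $\kappa$.

For $y\le s$, let $X_s(y)$ be the first position in $(-\infty,y]$ of the walk from $s$. The mean number of jumps starting in any unit interval is at most $C_1=\sum_{j\ge0}P(S_1+\dots+S_j\le1)<\infty$, where the $S_i$ are service times. A jump from $[y+i,y+i+1)$ lands below $y-z$ with probability at most $\overline B(z+i)$. Summing over $i$, we get
$$P(y-X_s(y)>z)\le C_1(s-y+1)\overline B(z),\qquad z\ge0,\tag{6}$$
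$$P(y-X_s(y)>z)\le C_1V(z-1),\qquad z\ge1.\tag{7}$$
Fix $A\ge1$ such that $C_1V(A-1)\le1/2$.

**Lemma 2.** *There are constants $L,\gamma>0$, depending only on $B$, with the following property. Let $Z_i\ge L+A$ be i.i.d. with*
$$P(Z_i>L+A+z)=\min(1,4C_1V(z)),\qquad z\ge0 .$$
*Let $\nu\ge1$ be an independent geometric variable with parameter $\gamma$, and put $\Sigma=Z_1+\dots+Z_\nu$. Then any two walks from $s,s'\ge y$ can be coupled so that, for every $x$, with probability at least $P(\Sigma\le x)$ they merge at a point not below $y-x$.*

Here merging means that the walks have a common point and coincide after it.

*Proof.* Put $\ell=2A+a_0+1$, $L=\ell+a_0$ and $I=[y-\ell,y-A]$. We first find $\gamma\le1/2$ and a probability measure $\eta_y$ on $[y-L-A,y-L]$ such that
$$P(X_s(y-L)\in\cdot)\ge\gamma\,\eta_y\qquad\text{for all }s\ge y.\tag{8}$$
By (7), $X_s(y)\in[y-A,y]$ with probability at least $1/2$. Continue the walk from such a point. There are two cases.

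(a) Let $\int_I\kappa\le1$. The walk either reaches $y-A$ without jumping, or jumps from $[y-A,y]$. A jump with length in $[A+a_0,A+a_0+1]$ lands in $I$. So the walk visits $I$ with probability at least $B(A+a_0+1)-B(A+a_0)>0$. It then reaches $y-\ell$ without a further jump with probability at least $e^{-1}$.

Take for $\eta_y$ the law of $X_{y-\ell}(y-L)$ conditioned on being at least $y-L-A$. By (7), this condition has probability at least $1/2$.

(b) Let $\int_I\kappa>1$. With probability at least $1-e^{-1}$ the first jump starts in $[y-\ell,y]$. The density of its landing point on $[y-L-1,y-L)$ is at least $\inf_{(a_0,L+1]}f>0$. Take for $\eta_y$ the uniform law on this interval.

This proves (8). Now run both walks to the level $y-L$. With probability $\gamma$ give them a common position with law $\eta_y$, and let them move together afterwards. Otherwise use the two residual laws in (8), let $y'$ be the lower of the two positions, and repeat with $y'$ in place of $y$.

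On failure, (7) and $1-\gamma\ge1/2$ show that $y-y'$ is stochastically at most $Z_1$, whatever the past. On success the drop is at most $L+A\le Z_1$. The number of attempts is geometric with parameter $\gamma$. ∎

For $s\ge1$, let $\xi_s$ be the last position in $[1,\infty)$ of the walk from $s$. It is either $1$ or the starting point of the jump over $1$.

**Lemma 3.** *There is a constant $H\ge1$, depending only on $B$, such that for $s\ge s'\ge1$ and any coupling of the two walks*
$$U(s)\le Hm,\qquad|U(s)-U(s')|\le Hm\,P(\xi_s\ne\xi_{s'}).\tag{9}$$
*In particular,*
$$|U(s)-U(s')|\le Hm\,P(\Sigma>s'-1).\tag{10}$$
*Under $\mathrm R_0$ we also have $U(s)\ge cm$ for all $s\ge1$.*

*Proof.* We have $U(s)=E\,\Gamma(\xi_s)$, where
$$\Gamma(1)=U(1),\qquad\Gamma(\xi)=\frac1{\overline B(\xi-1)}\int_0^1f(\xi-z)U(z)dz\quad(\xi>1).$$
For (9) it is enough to show that $\Gamma\le Hm$.

Suppose $h\le H$, where $H\ge1$. For $\xi>1$ the bound follows from $f(\xi-z)\le H\overline B(\xi-1)$. On $[0,1]$ we have $f*U\le Hm$, and $U(z)\le m$ at some point $z$. So (3) gives $U(1)\le Hm$.

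Suppose $h$ is non-increasing. Then $f$ is non-increasing, and so is $U$ by the proof of Theorem 2. Hence $U(1)\le m$, and Chebyshev's integral inequality gives $\Gamma(\xi)\le m$.

Walks that merge in $[1,\infty)$ have the same $\xi$. So Lemma 2 gives (10).

Now assume $\mathrm R_0$. Put $c_0=\inf_{(0,A+1]}f$ and $F(s)=\int_0^sU$. On $[0,A+1]$ we have $f*U\ge c_0F$. Wherever $F/U>1/c_0$, equation (3) gives $U'\ge0$, and hence $(F/U)'\le1$. Therefore $F/U\le1/c_0+A+1$ on this interval, and $U\ge cm$ on $[1,A+1]$. For $s>A+1$ use $U(s)\ge E[U(X);X\ge1]$ with $X=X_s(A+1)$. By (7), $P(X\ge1)\ge1/2$. ∎

Splitting the integral defining $J$ at $t-1$ and using (9), we obtain
$$|J(t)-b(t)U(t)|\le\int_0^{t-1}\overline B(a)\,|U(t-a)-U(t)|\,da+(1+H)m\overline B(t-1).\tag{11}$$
Together with (10) this gives
$$\varepsilon(t)\le H\int_0^{t-1}\overline B(a)P(\Sigma>t-a-1)da+(1+H)\overline B(t-1).\tag{12}$$

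**Theorem 3.** *Let $B$ satisfy condition R. Then $\varepsilon(t)\to0$, and for every non-increasing sequence $(\lambda_k)$ and all $t\ge1$*
$$\|P(t)-\pi(b(t))\|\le C\,\bigl(1+\sigma(b(t))\bigr)\,\varepsilon(t).\tag{13}$$
*Under $\mathrm R_0$ we also have*
$$|b_k(t)-b(t)|\le C\varepsilon(t)\qquad\text{for all }k<n.\tag{14}$$

*Proof.* Convergence to zero follows from (12) by dominated convergence. Inequality (14) follows from Theorem 1 and $m\le CU(t)$.

To prove (13), write $x=b(t)$, $\pi=\pi(x)$ and $r_k=P_k(t)/\pi_k$. For $k<n$ put
$$\Delta_k=(k+1)P_{k+1}(t)-x\lambda_kP_k(t)=(k+1)\pi_{k+1}(r_{k+1}-r_k).$$
By Theorem 1, $\sum_k|\Delta_k|\le\alpha\,\varepsilon(t)$, where $\alpha$ is the mean number of arrivals in $[0,1]$.

Let $j$ be a mode of $\pi$, so that $x\lambda_j\le j+1$. Among the customers present at time $1$, at most $j$ found fewer than $j$ others on arrival. The mean number of the rest is at most $\lambda_j$. Since $x\ge b(1)$,
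$$\alpha\overline B(1)\le EQ(1)\le j+\lambda_j\le C(j+1).$$

We pass from the $\Delta_k$ to the total variation distance by an argument of the type used in [15]. Put $F_k=\sum_{i\le k}\pi_i$. Then
$$\|P(t)-\pi\|\le\sum_k\pi_k|r_k-r_j|\le\sum_{k<j}\frac{F_k\,|\Delta_k|}{(k+1)\pi_{k+1}}+\sum_{j\le k<n}\frac{(1-F_k)\,|\Delta_k|}{(k+1)\pi_{k+1}}.$$
By log-concavity, the coefficient $F_k/((k+1)\pi_{k+1})=F_k/(x\lambda_k\pi_k)$ is non-decreasing in $k$. In the first sum it is therefore at most $1/(j\pi_j)$. In the second sum, log-concavity gives
$$\frac{1-F_k}{\pi_{k+1}}\le\sum_{i\ge0}\frac{\pi_{j+i}}{\pi_j}\le\frac1{\pi_j}.$$
So every coefficient is at most $2/((j+1)\pi_j)$, and $\|P(t)-\pi\|\le C\varepsilon(t)/\pi_j$.

By Chebyshev's inequality, $\pi$ gives mass at least $3/4$ to a set of at most $4\sigma(x)+1$ integers. Hence $1/\pi_j\le\frac43(4\sigma(x)+1)$. ∎

Put $\sigma_*=\sqrt{\min(\lambda_0b,n)}$. Theorem 3 and Property 4 give, for $t\ge1$,
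$$d(t)\le C(1+\sigma_*)\bigl(V(t)+\varepsilon(t)\bigr).\tag{15}$$

## 4.1 Light tails.

**Theorem 4.** *Let $B$ satisfy condition R and have a light tail. Then $\varepsilon(t)\le Ce^{-\delta t}$, and for all $t\ge1$*
$$\varphi(t)\le d(t)\le C(1+\sigma_*)e^{-\delta t}.$$
*The constants $C$ and $\delta$ do not depend on $(\lambda_k)$.*

*Proof.* The function $V$ decays exponentially, so $Z_1$ has a light tail. By Property 1 so does $\Sigma$. Now apply (12) and (15). ∎

Thus the number of busy servers in $M/G/n/n$ reaches any fixed accuracy in time $O(\log(n+1))$, at every load. Under $\mathrm R_0$, (14) gives more: $b_k(t)\to b$ exponentially fast, uniformly in $k$ and in the system.

Some regularity of $B$ is necessary. Take $n=1$ and service times equal to $1$. At time $t=j+j/\lambda$, with $j$ a positive integer, we have
$$P_0(t)\ge\frac{e^{-j}j^j}{j!}\sim(2\pi j)^{-1/2},$$
whereas $P_0=1/(1+\lambda)$. Letting $\lambda\to\infty$ shows that no exponential estimate uniform in $\lambda$ holds for this $B$.

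## 4.2 Heavy tails. Subexponential integrated tails.

Here (12) gives only $\varepsilon(t)=O(V(t))$, which is the order of the main term. To improve it, we use the fact that two walks started close together usually merge before either makes a long jump.

**Theorem 5.** *Let $B$ satisfy condition R and have a subexponential integrated tail. Then $\varepsilon(t)=o(V(t))$. Consequently:*

1. *For all systems and all $t\ge1$, $d(t)\le C(1+\sigma_*)V(t)$.*

2. *For every fixed system, with $\mu=\mu(b)$,*
$$\sum_k\left|P_k(t)-P_k-(\mu-k)P_k\frac{V(t)}b\right|=o(V(t)).$$
*In particular,*
$$\varphi(t)\sim\frac{V(t)}b\max_k|k-\mu|P_k,\qquad d(t)\sim\frac{V(t)}{2b}\sum_k|k-\mu|P_k .$$

3. *Consider the systems $M/G/n/n$ with $\lambda b=n-\beta\sqrt n+o(\sqrt n)$, where $\beta\in\mathbb R$. Suppose that $\sqrt n\,V(t_n)/b\to\theta\in[0,\infty)$. Then $d(t_n)$ converges to the total variation distance between the normal laws $N(-\beta-\theta,1)$ and $N(-\beta,1)$, each conditioned on $(-\infty,0]$.*

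*Proof.* By Property 2, $P(Z_1>x)\sim4C_1V(x)$, and therefore
$$P(\Sigma>x-1)\le CV(x)\qquad\text{for all real }x.\tag{16}$$

Fix $K,M>0$. Let $0\le a\le K$, and take $t$ so large that $y=t-K-M\ge1$. Couple the walks from $t$ and $t-a$ as in Lemma 2, and stop them at $X=X_t(y)$ and $X'=X_{t-a}(y)$. Let $D$ be the event that they have not merged in $[y,\infty)$. Then $P(D)\le P(\Sigma>M)$.

Outside $D$, continue the walks together. On $D$, continue them from $X$ and $X'$ with a new coupling from Lemma 2. By (9) and (16),
$$|U(t)-U(t-a)|\le Cm\,E[V(\min(X,X'));D].$$
We have
$$V(\min(X,X'))\le V(y)+(V(X)-V(y))+(V(X')-V(y)).$$
By (6),
$$E(V(X)-V(y))=\int_0^y\overline B(y-z)P(y-X>z)dz\le C_1(K+M+1)(\overline B*\overline B)(y),$$
and the same bound holds for $X'$. Properties 2 and 3 now give
$$\limsup_{t\to\infty}\ \sup_{\kappa,\ a\le K}\frac{|U(t)-U(t-a)|}{mV(t)}\le CP(\Sigma>M).$$
Since $M$ is arbitrary, this upper limit is zero. So the range $a\le K$ contributes $m\cdot o(V(t))$ to (11), uniformly in $\kappa$.

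By (10), (16) and Property 3, the range $a>K$ contributes at most
$$Cm\int_K^t\overline B(a)V(t-a)da\sim Cm\,(b-b(K))V(t)=Cm\,V(K)V(t).$$
The last term of (11) is $m\cdot o(V(t))$. Hence $\limsup\varepsilon(t)/V(t)\le CV(K)$. Letting $K\to\infty$ proves that $\varepsilon(t)=o(V(t))$.

Assertion 1 follows from (15).

For assertion 2, (13) gives $\|P(t)-\pi(b-V(t))\|=o(V(t))$. The series $Z(x)$ is an entire function, so $\pi(x)$ is differentiable in $\ell^1$ at $x=b$. Its derivative is given by (2).

For assertion 3, note that $t_n\to\infty$ and $\sigma(x)\le\sqrt n$. So the right side of (13) is $o(\sqrt n\,V(t_n))=o(1)$. The laws $\pi(b(t_n))$ and $\pi(b)$ are Poisson laws conditioned on $[0,n]$, with parameters
$$n-(\beta+\theta)\sqrt n+o(\sqrt n)\qquad\text{and}\qquad n-\beta\sqrt n+o(\sqrt n).$$
The local limit theorem for the Poisson distribution completes the proof. ∎

Let $\overline B(x)\sim x^{-\alpha}\mathscr L(x)$, where $\alpha>1$ and $\mathscr L$ is slowly varying, and let condition R hold. Then for every system considered here
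$$\varphi(t)\sim\frac{\max_k|k-\mu|P_k}{b(\alpha-1)}\cdot\frac{\mathscr L(t)}{t^{\alpha-1}},\qquad t\to\infty .$$
The regenerative estimate in [1] is an upper bound of this order for $M/G/\infty$ with $\alpha>2$. Theorem 5 gives the exact constant, allows blocking, and covers every $\alpha>1$. If $\mathscr L$ is constant, assertion 3 shows that the number of busy servers in a critically loaded Erlang system approaches its limit law on the time scale $n^{1/(2\alpha-2)}$.

# References

[1] Golovastova E.A. Rate of convergence to the limit regime in an infinite-server queueing system with Poisson input (in Russian). arXiv preprint, November 2017.

[2] Sevastyanov B.A. An ergodic theorem for Markov processes and its application to telephone systems with refusals. Theory Probab. Appl. 2 (1957), 104–112.

[3] Kelly F.P. Reversibility and Stochastic Networks. Wiley, 1979.

[4] Stadje W. The busy period of the queueing system $M/G/\infty$. J. Appl. Probab. 22 (1985), 697–704.

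[5] Jagerman D.L. Nonstationary blocking in telephone traffic. Bell System Tech. J. 54 (1975), 625–661.

[6] Massey W.A., Whitt W. An analysis of the modified offered-load approximation for the nonstationary Erlang loss model. Ann. Appl. Probab. 4 (1994), 1145–1160.

[7] Davis J.L., Massey W.A., Whitt W. Sensitivity to the service-time distribution in the nonstationary Erlang loss model. Management Sci. 41 (1995), 1107–1116.

[8] Fricker C., Robert Ph., Tibi D. On the rates of convergence of Erlang's model. J. Appl. Probab. 36 (1999), 1167–1184.

[9] Olesker-Taylor S. Metastability in loss networks with dynamic alternative routing. arXiv:2008.08691.

[10] Veretennikov A.Yu. On the rate of convergence for infinite server Erlang–Sevastyanov's problem. Queueing Systems 76 (2014), 181–203; arXiv:1310.5973.

[11] Palm C. Intensitätsschwankungen im Fernsprechverkehr. Ericsson Technics 44 (1943).

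[12] Lindvall T. Lectures on the Coupling Method. Wiley, 1992.

[13] Foss S., Korshunov D., Zachary S. An Introduction to Heavy-Tailed and Subexponential Distributions. 2nd ed., Springer, 2013.

[14] Brown M. Bounds, inequalities, and monotonicity properties for some specialized renewal processes. Ann. Probab. 8 (1980), 227–240.

[15] Brown T.C., Xia A. Stein's method and birth-death processes. Ann. Probab. 29 (2001), 1373–1403.
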